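\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{Optimal Pricing for Time-Sensitive Buyers Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long should a customer have to wait for a discount? Liu, Shan and Wang study this question for buyers with a private valuation and a private cost of time. Their main theorem states that a revenue-optimal pricing scheme for $n$ buyer types can be found in time $O(n^4\log n)$. We do not give a simpler proof of that theorem, because in the standard bit model it is false unless $\mathrm{P}=\mathrm{NP}$. We show that their algorithm fails on three types and that the problem is weakly NP-hard. We then give a short proof of a corrected statement: a $(1-\epsilon)$ fraction of the optimal revenue can be obtained with $O(n^3\epsilon^{-2}\log^3(n/\epsilon))$ arithmetic operations. Exact optimization takes polynomial time when the number of prices is bounded by a constant, and pseudo-polynomial time when prices must be integers.
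\end{abstract}

\section{Introduction}
Many discounts are paid for in time. A shopper can queue for a sale or collect vouchers, and a hurried shopper pays the list price instead. A seller can exploit this difference by announcing a price $p(t)$ for everyone who spends time $t$ on the purchase. Each buyer weighs the discount against her cost per unit time (CPUT), and buys if money and time together cost no more than her valuation.

Liu, Shan and Wang~\cite{LSW} introduced the problem of computing the best such function from the joint distribution of valuations and CPUTs. Their main result \cite[Theorem~1]{LSW} asserts that $O(n^4\log n)$ time suffices when the distribution has $n$ types in its support. A simpler proof was the original aim of this paper, and that aim cannot be met unless $\mathrm{P}=\mathrm{NP}$. We prove the following instead, for finite distributions given explicitly by rational numbers.
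\begin{itemize}
\item We give three types on which the algorithm of~\cite{LSW} cannot return an optimal scheme (Proposition~\ref{prop:example}). This needs no complexity assumption.
\item We show that finding an optimal scheme is NP-hard (Theorem~\ref{thm:hard}). So, unless $\mathrm{P}=\mathrm{NP}$, no other algorithm restores the claim in the bit model.
\item We give a fully polynomial-time approximation scheme (Theorem~\ref{thm:fptas}). For every fixed $\epsilon>0$, the $O(n^4\log n)$ bound on arithmetic operations therefore holds once ``optimal'' is replaced by ``$(1-\epsilon)$-optimal''. We also solve the problem exactly for a constant number of prices, and in pseudo-polynomial time for integer prices (Theorem~\ref{thm:exact}).
\end{itemize}
All of these rest on one observation. Once the price paid at each CPUT is fixed, the best waiting times are determined, and a buyer's total cost is a running weighted average of the prices. We use no result of~\cite{LSW}, and we do not assess its other theorems.

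\subsection{Related Works}
The model is that of~\cite{LSW}, and our comments refer to the arXiv version. The abstract of a later journal article by the same authors~\cite{LSW25} also announces an efficient algorithm; we have not examined its full text. Yang~\cite{Yang} studies screening with costly instruments in general and gives conditions under which they are useless.

\paragraph{Pricing over Time.}
Golrezaei, Nazerzadeh and Randhawa~\cite{GNR} design dynamic prices for customers whose valuations decay at different rates. Deng, Mao, Sivan and Wang~\cite{DMSW} efficiently compute the optimal pricing curve for a discounting buyer whose only private information is her value. Closest to our Theorem~\ref{thm:fptas} is a recent preprint on envy-free pricing with decaying valuations~\cite{Decay}. It gives an approximation scheme with $O(n^3\epsilon^{-3}\log^3(n/\epsilon))$ operations, by dynamic programming over the breakpoints of a pricing curve. We have consulted only its running-time analysis. Its model may overlap with ours, and we claim no priority wherever the results coincide.

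\paragraph{Complexity of Revenue Maximization.}
Hardness of optimal pricing is known in several other models~\cite{DDT,CDPSY,ISXZ}. Two of our tools are classical. Lemma~\ref{lem:vector} adapts the screening argument in which adjacent incentive constraints bind~\cite{Myerson,MR}. Lemma~\ref{lem:dp} follows the knapsack technique of storing the cheapest partial solution for each rounded profit~\cite{IK}.

\section{Preliminaries}
The seller has unlimited supply and each buyer wants one item. There are $n$ types $Q_i=(\theta_i,v_i)$, where $\theta_i\ge0$ is the CPUT and $v_i\ge0$ is the valuation. Type $Q_i$ has probability $f_i$. A \emph{pricing scheme} is a non-increasing function $p:[0,\infty)\to\mathbb{R}$. A buyer with CPUT $\theta$ faces the total cost
\[
\ell(\theta)=\min_{t\ge0}\{p(t)+\theta t\},
\]
and $\ell$ is called the \emph{separation function}. She buys if $\ell(\theta)$ is at most her valuation. In that case she spends the least minimizing time $t$ and pays $p(t)$. As in~\cite{LSW}, this time is assumed to exist for every CPUT in the support. We write $\OPT$ for the optimal expected payment.

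Let $\alpha_1>\dots>\alpha_m\ge0$ be the distinct CPUTs. The types with CPUT $\alpha_j$ form \emph{level} $j$, and $j(i)$ denotes the level of $Q_i$. Let $G_j(c)$ be the total probability of the types at level $j$ with valuation at least $c$. It is non-increasing in $c$.

Inputs are rational numbers written in binary, and an algorithm outputs a step function with rational breakpoints and prices. Polynomial time means polynomial in the input length. This includes every algorithm that makes polynomially many arithmetic operations on numbers of polynomial length, as the dynamic program of~\cite{LSW} does. We make no claim about unit-cost arithmetic on longer numbers.

\section{Characterizations of Pricing Schemes}
We first remove time from the problem. A \emph{price vector} is a sequence $x_1\ge\dots\ge x_m\ge0$. Put $\rho_1=0$ and $\rho_j=\alpha_j/\alpha_{j-1}\in[0,1)$ for $j\ge2$. Starting from $c_0=0$, define the \emph{costs} and the \emph{revenue} of $x$ by
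\begin{equation}\label{eq:cost}
c_j(x)=\rho_jc_{j-1}(x)+(1-\rho_j)x_j,\qquad R(x)=\sum_{j=1}^m x_j\,G_j(c_j(x)).
\end{equation}
We say that $Q_i$ \emph{buys under $x$} if $c_{j(i)}(x)\le v_i$. The cost $c_j(x)$ is a weighted average of $x_1,\dots,x_j$. Hence lowering prices never raises a cost. Also $x_j\le c_j(x)$, so no buyer pays more than her valuation.

\begin{lemma}\label{lem:vector}
\emph{(a)} Given a pricing scheme, let $\pi_j$ be the price at the time chosen by level $j$. Then $x_j=\max\{\pi_j,0\}$ defines a price vector, and the scheme earns at most $R(x)$.

\emph{(b)} Given a price vector $x$, one can build in $O(m)$ operations a step function that uses only the prices $x_1,\dots,x_m$ and earns exactly $R(x)$.
\end{lemma}

\begin{proof}
(a) Let level $j$ choose time $t_j$, and put $\ell_j=\pi_j+\alpha_jt_j$. For $j\ge2$, neither of the levels $j-1$ and $j$ prefers the other's choice, so
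\[
\ell_{j-1}\le\pi_j+\alpha_{j-1}t_j,\qquad \ell_j\le\pi_{j-1}+\alpha_jt_{j-1}.
\]
Adding these gives $t_j\ge t_{j-1}$, and so $\pi_j\le\pi_{j-1}$. Multiplying the first inequality by $\rho_j$ and rearranging gives
\begin{equation}\label{eq:ic}
\ell_j\ge\rho_j\ell_{j-1}+(1-\rho_j)\pi_j.
\end{equation}
Since $\ell_1\ge\pi_1$, induction shows that $\ell_j\ge c_j(x)$ whenever $\pi_j\ge0$. Such a level contributes $\pi_jG_j(\ell_j)\le x_jG_j(c_j(x))$. The other levels contribute at most zero.

(b) Set $t_1=0$ and $t_{h+1}=t_h+(x_h-x_{h+1})/\alpha_h$ for $h<m$. Charge $x_h$ on $[t_h,t_{h+1})$, where $t_{m+1}=\infty$. A buyer need only consider the times $t_h$. Moving from $t_h$ to $t_{h+1}$ changes the total cost of level $j$ by
\[
(\alpha_j-\alpha_h)(t_{h+1}-t_h).
\]
For $h<j$ this is negative unless the two times coincide, and for $h\ge j$ it is non-negative. So level $j$ chooses $t_j$, at price $x_j$. Level $j-1$ is indifferent between $t_{j-1}$ and $t_j$, so \eqref{eq:ic} holds with equality. As $\ell_1=x_1$, we get $\ell_j=c_j(x)$ for all $j$.
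\end{proof}

It therefore suffices to maximize $R$ over price vectors. If the set $S\subseteq[n]$ of buyers is fixed, this becomes the linear program
\[
\LP(S):\qquad \max\ \sum_{i\in S}f_ix_{j(i)}\quad\text{s.t.}\quad x_1\ge\dots\ge x_m\ge0,\quad c_{j(i)}(x)\le v_i\ \ (i\in S).
\]

\begin{lemma}\label{lem:lp}
The maximum of $R$ is attained at a vertex of some $\LP(S)$. This remains true if any set of equations $x_j=x_{j+1}$ is imposed throughout. Moreover, $U=\sum_if_iv_i$ satisfies $\OPT\le U\le n\cdot\OPT$.
\end{lemma}

\begin{proof}
With or without the extra equations, the feasible region contains $0$ and lies in the non-negative orthant, and the objective is at most $U$ on it. So each program has an optimal vertex. The objective at a feasible $x$ is at most $R(x)$, with equality when $S$ is the set of buyers under $x$. Taking the best $S$ proves the first two claims and $\OPT\le U$. Finally, the constant vector with entries $v_i$ earns at least $f_iv_i$, so $U\le n\cdot\OPT$.
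\end{proof}

In the next section the CPUT $\alpha_j$ is always proportional to $1/j$. Then $\rho_j=(j-1)/j$, and the costs are ordinary averages:
\begin{equation}\label{eq:avg}
c_j(x)=\frac{x_1+\dots+x_j}{j}.
\end{equation}

\section{The Optimal Pricing Scheme}
The proof in~\cite{LSW} claims that some optimal separation function has two types on each of its non-horizontal segments. Its algorithm searches only over such functions. The following instance shows that the claim is false.

\begin{proposition}\label{prop:example}
Let $Q_1=(6,10)$, $Q_2=(3,11)$ and $Q_3=(2,9)$ have probabilities $2/5$, $2/5$ and $1/5$. In every optimal scheme, $Q_3$ pays $7$ and the separation function equals $7+\theta$ on $[2,3]$. The line $v=7+\theta$ contains no type other than $Q_3$.
\end{proposition}

\begin{proof}
By \eqref{eq:avg}, the vector $(10,10,7)$ has costs $(10,10,9)$ and revenue $47/5$. If some type does not buy, the revenue is at most $U-9/5=42/5$. If all three buy, then $x_2\le x_1\le10$ and $x_1+x_2+x_3\le27$, so
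\[
5R(x)=(x_1+x_2+x_3)+x_1+x_2\le47,
\]
with equality only at $(10,10,7)$. By Lemma~\ref{lem:vector}, every optimal scheme sells to all three types at these prices.

Let $Q_3$ spend time $t$. She buys, so $7+2t\le9$. Type $Q_2$ pays $10$, so $10\le\ell(3)\le7+3t$. Hence $t=1$, $\ell(2)=9$ and $\ell(3)=10$. The function $\ell$ is concave and at most $7+\theta$, so it equals $7+\theta$ on $[2,3]$. Neither $Q_1$ nor $Q_2$ lies on this line.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.8cm,y=0.65cm]
\draw[->] (0,6.3)--(7.4,6.3) node[right]{$\theta$};
\draw[->] (0,6.3)--(0,11.8) node[above]{$v$};
\draw[thick] (0,7)--(3,10)--(7,10) node[right]{$\ell$};
\draw[dashed] (0,8)--(5.4,10.7);
\fill (6,10) circle (2pt) node[below]{$Q_1$};
\fill (3,11) circle (2pt) node[above]{$Q_2$};
\fill (2,9) circle (2pt) node[below right]{$Q_3$};
\node[left] at (0,7) {$7$};
\node[left] at (0,10) {$10$};
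\foreach \a in {2,3,6} \node[below] at (\a,6.3) {$\a$};
\end{tikzpicture}
\caption{An optimal separation function (solid) and a rotation about $Q_3$ (dashed).}
\label{fig:example}
\end{figure}

The lines through two of these types have intercepts $5$, $17/2$ and $12$. The horizontal lines through them have intercepts $9$, $10$ and $11$. The algorithm of~\cite{LSW} charges only such intercepts, so it misses the optimum.

Figure~\ref{fig:example} shows the step that fails. The argument in~\cite{LSW} rotates a segment containing one type clockwise and asserts that revenue cannot fall. Here an arbitrarily small rotation makes $Q_2$ switch from the full price to the discount, although the line never touches $Q_2$.

Thus a segment can be determined by one type together with the neighboring segment. A long chain of such segments accumulates an alternating sum, and this makes the problem hard. We reduce from \textsc{Partition}, which is NP-complete~\cite{Karp}: given positive integers $a_1,\dots,a_k$, decide whether $\sum_i\pm a_i=0$ for some choice of signs.

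\begin{theorem}\label{thm:hard}
Given a finite type distribution and a rational number $\tau$, it is NP-complete to decide whether $\OPT\ge\tau$. Hence, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds an optimal pricing scheme.
\end{theorem}

\begin{proof}
For membership in NP, guess $S$ and the constraints that define a vertex of $\LP(S)$, solve them, and evaluate $R$ (Lemma~\ref{lem:lp}). The second sentence of the theorem follows from the first, since the revenue of a given step function is easy to compute. It remains to prove hardness.

\emph{The instance.} Given $a_1,\dots,a_k$, let $A=\sum_ia_i\ge k$ and $M=24A^4$. We use $2k$ levels, with $\alpha_j=1/j$. Define reference prices $q_{2i-1}=q_{2i}=M-4Ai$, and describe a vector $x$ by its cumulative deviations
\[
y_0=0,\qquad y_j=\sum_{h\le j}(x_h-q_h).
\]
A type at level $j$ with \emph{allowance} $b$ is one with valuation $(q_1+\dots+q_j+b)/j$. By \eqref{eq:avg}, it buys exactly when $y_j\le b$. For each $i\in[k]$ we create three types.
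\begin{center}
\begin{tabular}{llll}
\toprule
Kind & Level & Allowance & Weight\\
\midrule
heavy & $2i-1$ & $a_i$ & $k-i+1$\\
heavy & $2i$ & $2A$ if $i<k$, and $0$ if $i=k$ & $k-i+1$\\
light & $2i-1$ & $-a_i$ & $2a_i/M$\\
\bottomrule
\end{tabular}
\end{center}
All valuations lie in $(0,M]$, and all numbers have polynomial length. The probabilities are proportional to the weights. We compute revenue with the weights themselves, which only rescales it.

Let $B=\sum_i(k-i+1)(q_{2i-1}+q_{2i})$. We show that $\OPT\ge B+A-\frac12$ if a partition exists, and that $\OPT\le B+A-1$ otherwise.

Put $z_i=(y_{2i-2}+y_{2i})/2$. Telescoping gives
\[
D:=\sum_{i=1}^k(-1)^{k-i}z_i=\frac{y_{2k}}2 .
\]
If all heavy types buy, together they pay
\begin{equation}\label{eq:heavy}
B+\sum_i(k-i+1)(y_{2i}-y_{2i-2})=B+\sum_iy_{2i}=B+\sum_iz_i+D.
\end{equation}

\emph{Suppose a partition exists.} Choose $\sigma_i\in\{-1,1\}$ with $\sum_i(-1)^{k-i}\sigma_ia_i=0$, and define $x$ by
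\[
y_{2i-1}=\sigma_ia_i,\qquad y_{2i}=2\sigma_ia_i-y_{2i-2}.
\]
Then $z_i=\sigma_ia_i$, so $y_{2k}=2D=0$. By induction, $|y_{2i}|\le2(a_1+\dots+a_i)$. Therefore
\[
x_{2i-1}=x_{2i}=M-4Ai+\sigma_ia_i-y_{2i-2}
\]
is within $2A$ of $M-4Ai$. So $x$ is non-increasing, and all its entries are at least $M-6A^2>0$. Every heavy type buys, and so does the $i$th light type when $\sigma_i=-1$. By \eqref{eq:heavy},
\[
R(x)\ge B+\sum_i\sigma_ia_i+\Bigl(1-\frac{6A^2}{M}\Bigr)\sum_i(1-\sigma_i)a_i\ge B+A-\frac{12A^3}{M}\ge B+A-\frac12.
\]

\emph{Suppose no partition exists.} Let $x$ be any price vector. The heavy types have total weight $K=k(k+1)\le2A^2$, so $B\ge K(M-4Ak)\ge KM-8A^4$. No buyer pays more than $M$. If some heavy type does not buy, then
\[
R(x)\le(K-1)M+2A\le B-16A^4+2A\le B+A-1.
\]

Now assume that all heavy types buy. The last one forces $D\le0$. Let $\sigma_i=-1$ if the $i$th light type buys, and $\sigma_i=1$ otherwise. In both cases $y_{2i-1}\le\sigma_ia_i$, and this light type contributes at most $(1-\sigma_i)a_i$. The inequality $x_{2i-1}\ge x_{2i}$ says exactly that $z_i\le y_{2i-1}$. Hence $d_i:=\sigma_ia_i-z_i\ge0$. By \eqref{eq:heavy} and the triangle inequality,
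\begin{align*}
R(x)&\le B+\sum_iz_i+D+\sum_i(1-\sigma_i)a_i
=B+A-\Bigl(|D|+\sum_id_i\Bigr)\\
&\le B+A-\Bigl|D+\sum_i(-1)^{k-i}d_i\Bigr|
=B+A-\Bigl|\sum_i(-1)^{k-i}\sigma_ia_i\Bigr|.
\end{align*}
The last sum is a non-zero integer, so $R(x)\le B+A-1$.
\end{proof}

The reduction gives two further facts. First, the vector built from a partition has integer entries, so the problem stays hard when prices must be integers. Second, $B+A\le49A^6$, so a $(1-\epsilon)$-optimal scheme with $\epsilon=1/(100A^6)$ already decides the instance. Unless $\mathrm{P}=\mathrm{NP}$, no approximation scheme runs in time polynomial in the input length and $\log(1/\epsilon)$.

\section{Revenue and Running Time}
We now show that time polynomial in the input length and $1/\epsilon$ is enough. By \eqref{eq:cost}, the first $j$ prices affect the later levels only through the last price $x_j$ and the cost $c_j$, and a lower cost is always at least as good. This suggests a dynamic program.

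For a finite set $Z\ni0$ of non-negative numbers and $u\ge0$, let $\lfloor u\rfloor_Z$ be the largest element of $Z$ that is at most $u$. Define the \emph{scores} of a price vector $x$ by
\[
r_0(x)=0,\qquad r_j(x)=\bigl\lfloor r_{j-1}(x)+x_jG_j(c_j(x))\bigr\rfloor_Z .
\]
The final score $r_m(x)$ is at most $R(x)$.

\begin{lemma}\label{lem:dp}
Given sorted lists $P$ and $Z$ of non-negative numbers, both containing $0$, a price vector in $P^m$ that maximizes $r_m$ can be found with $O(n|P||Z|\log(2|Z|))$ arithmetic operations.
\end{lemma}

\begin{proof}
We build tables $T_0,\dots,T_m$. The table $T_j$ holds non-increasing prefixes of length $j$, at most one for each pair of a last price and a score. The table $T_0$ holds the empty prefix, with cost $0$, score $0$ and last price $\max P$.

To build $T_j$, consider each $(\pi,r)\in P\times Z$. Among the prefixes in $T_{j-1}$ with score $r$ and last price at least $\pi$, take one of least cost, if there is any, and append $\pi$. Among the resulting prefixes with the same last price and score, keep one of least cost. At the end, return a member of $T_m$ with the highest score.

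Fix a price vector $x\in P^m$, and put $x_0=\max P$. We claim that $T_j$ contains a prefix with last price $x_j$, cost at most $c_j(x)$ and score at least $r_j(x)$. This is clear for $j=0$. Suppose it holds for $j-1$, with a prefix of score $r$. That prefix is eligible for the pair $(x_j,r)$, so the prefix chosen for this pair has cost at most $c_{j-1}(x)$. Its extension has cost at most $c_j(x)$. Since $G_j$ is non-increasing and rounding is monotone, the extension has score at least $r_j(x)$. The prefix kept in its place has the same last price and score, and no greater cost. This proves the claim, and the case $j=m$ proves correctness.

For each $r$, one downward sweep through $P$ finds the chosen prefixes for all $\pi$. If level $j$ has $n_j$ types, an extension takes $O(n_j)$ operations to evaluate $G_j$ and $O(\log(2|Z|))$ to round by binary search. We store prefixes by back pointers. Summing over $j$ gives the bound.
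\end{proof}

It remains to choose small sets $P$ and $Z$ that lose little revenue.

\begin{theorem}\label{thm:fptas}
Given a distribution with $n$ types and $\epsilon\in(0,1/2]$, a pricing scheme with revenue at least $(1-\epsilon)\OPT$ can be found with $O(n^3\epsilon^{-2}\log^3(n/\epsilon))$ arithmetic operations, on numbers of length polynomial in the input length and $1/\epsilon$.
\end{theorem}

\begin{proof}
After rescaling $\epsilon$, we may assume that $1/\epsilon$ is an integer and aim for $(1-4\epsilon)\OPT$. For $a\ge0$ and $\gamma\in(0,1)$, let
\[
\Gamma(a,\gamma)=\{0\}\cup\{a(1-\gamma)^h:0\le h\le H\},
\]
where $H=O(\gamma^{-1}\log(n/\epsilon))$ is the least integer with $(1-\gamma)^H\le\epsilon/n^2$. Then
\begin{equation}\label{eq:round}
\lfloor u\rfloor_{\Gamma(a,\gamma)}\ge(1-\gamma)u-\epsilon a/n^2\qquad\text{for }0\le u\le a.
\end{equation}
Indeed, if $u\ge a(1-\gamma)^H$, rounding loses at most $\gamma u$. Otherwise the right side is at most zero. We apply Lemma~\ref{lem:dp} with
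\[
P=\bigcup_{i\in[n]}\Gamma(v_i,\epsilon),\qquad Z=\Gamma(U,\epsilon/n).
\]
Both sets have size $O(n\epsilon^{-1}\log(n/\epsilon))$, which gives the operation count. Their elements have polynomial length. So do the costs, each of which results from at most $m$ averaging steps.

Let $x^*$ be optimal, and put $x_j=\lfloor x^*_j\rfloor_P$. Then $x$ is a price vector and $x\le x^*$. A type $Q_i$ that buys under $x^*$ therefore still buys. Since $x^*_{j(i)}\le v_i$, inequality \eqref{eq:round} shows that she pays at least $(1-\epsilon)x^*_{j(i)}-\epsilon v_i/n^2$. Using $U\le n\cdot\OPT$, we get
\[
R(x)\ge(1-\epsilon)\OPT-\epsilon U/n^2\ge(1-2\epsilon)\OPT.
\]
Each number rounded in the computation of $r_m(x)$ is at most $R(x)\le\OPT\le U$. By \eqref{eq:round}, each of these $m\le n$ roundings loses at most
\[
(\epsilon/n)\OPT+\epsilon U/n^2\le(2\epsilon/n)\OPT.
\]
Hence $r_m(x)\ge(1-4\epsilon)\OPT$. The returned vector has at least this score, and so at least this revenue. Lemma~\ref{lem:vector}(b) turns it into a pricing scheme.
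\end{proof}

The same lemmas give exact algorithms under two natural restrictions.

\begin{theorem}\label{thm:exact}
\emph{(a)} For every fixed $k$, the best scheme with at most $k$ distinct prices can be found with $O(n^{2k})$ arithmetic operations. If there are at most $k$ distinct CPUTs, it is optimal among all schemes.

\emph{(b)} Let $V$ and $W$ be positive integers such that all valuations are at most $V$ and all probabilities are multiples of $1/W$. The best scheme with integer prices can be found with $O(nWV^2\log(2WV))$ arithmetic operations.
\end{theorem}

\begin{proof}
Both directions of Lemma~\ref{lem:vector} preserve these restrictions, so we may work with price vectors.

(a) There are $O(n^{k-1})$ ways to split the levels into $k'\le k$ intervals of constant price. Fix one. The costs become linear forms in $k'$ variables, and they can be computed in $O(n)$ operations. By Lemma~\ref{lem:lp}, a best vector for this split is determined by $k'$ linearly independent equations. These come from the $k'$ ordering and non-negativity constraints and the $n$ equations $c_{j(i)}(x)=v_i$. We solve all $O(n^k)$ such systems, discard the solutions that are not price vectors, and evaluate $R$ on each of the rest in $O(n)$ operations. If $m\le k$, every price vector has at most $k$ distinct entries, which gives the second claim.

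(b) Capping all prices at $V$ raises no cost and changes no existing buyer's payment. So we may take $P=\{0,1,\dots,V\}$. With $Z=\{0,1/W,2/W,\dots,V\}$, the scores involve no rounding loss. Thus $r_m=R$ on price vectors in $P^m$, and Lemma~\ref{lem:dp} applies.
\end{proof}

\section{Conclusion}
The exact polynomial-time claim of~\cite{LSW} fails in the bit model unless $\mathrm{P}=\mathrm{NP}$. Writing total costs as running averages of prices exposes the hardness, and also yields a short approximation scheme and exact algorithms in restricted cases. Our reduction uses large numbers and unequal probabilities. We leave open whether the problem with unrestricted real prices is strongly NP-hard, and whether it is fixed-parameter tractable in the number of prices.

\begin{thebibliography}{99}
\bibitem{LSW} Z. Liu, L. Shan and Z. Wang, ``Optimal pricing schemes for identical items with time-sensitive buyers,'' in \emph{Proc. AAAI}, 2023. arXiv:2304.08053.
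\bibitem{LSW25} Z. Liu, L. Shan and Z. Wang, ``Striking the balance: Optimizing pricing schemes for time-sensitive buyers,'' journal article, Elsevier, 2025.
\bibitem{Yang} F. Yang, ``Costly multidimensional screening,'' arXiv:2109.00487, 2021.
\bibitem{GNR} N. Golrezaei, H. Nazerzadeh and R. Randhawa, ``Dynamic pricing for heterogeneous time-sensitive customers,'' \emph{Manufacturing \& Service Operations Management}, 2020.
\bibitem{DMSW} Y. Deng, J. Mao, B. Sivan and K. Wang, ``Optimal pricing schemes for an impatient buyer,'' in \emph{Proc. SODA}, 2023, pp. 382--398.
\bibitem{Decay} ``Envy-free pricing under monotone decay valuations,'' arXiv:2612.24435, 2026.
\bibitem{DDT} C. Daskalakis, A. Deckelbaum and C. Tzamos, ``Optimal pricing is hard,'' in \emph{Proc. WINE}, 2012. arXiv:1503.02516.
\bibitem{CDPSY} X. Chen, I. Diakonikolas, D. Paparas, X. Sun and M. Yannakakis, ``The complexity of optimal multidimensional pricing,'' in \emph{Proc. SODA}, 2014. arXiv:1311.2138.
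\bibitem{ISXZ} K. Iyer, A. Sun, H. Xu and Y. Zu, ``How to sell a service with uncertain outcomes,'' arXiv:2502.13334, 2025.
\bibitem{Myerson} R. B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol. 6, pp. 58--73, 1981.
\bibitem{MR} E. Maskin and J. Riley, ``Monopoly with incomplete information,'' \emph{RAND Journal of Economics}, vol. 15, pp. 171--196, 1984.
\bibitem{IK} O. H. Ibarra and C. E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{Journal of the ACM}, vol. 22, pp. 463--468, 1975.
\bibitem{Karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum, 1972, pp. 85--103.
\end{thebibliography}

\end{document}
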